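\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\bf Asymptotic equivalence for samples with unknown support and unknown tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent sample is compared, in Le Cam's sense, with Gaussian white noise when neither the support nor the tails of the distribution are known. Smoothness of order $s\in(1/2,1]$ is imposed on the quantile density. The distance between the sample and an experiment consisting of $k$ extremes at each end and white noise in between is shown to have exact order $k^{-(2s-1)/(4s+2)}$. For regularly varying quantile densities, white noise alone is equivalent to the sample if and only if the extreme value indices are at least $-1/2$. At a jump of the density one extreme is needed, and in all other cases no bounded number suffices.
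\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$, density $f$ and quantile function $Q=F^{-1}$. The quantile density
$$q(u)=Q'(u)=\frac1{f(Q(u))},\qquad 0<u<1,$$
lives on the same interval whatever the support of $F$ is, and its behaviour at $0$ and $1$ describes the tails, see Parzen (1979). Kernel estimators of $q$ were studied by Falk (1986) and Jones (1992), among others. Jacobsen and Neumeyer (2026) fit local polynomials to the order statistics as a function of their ranks. They obtain normal limits in the interior and at endpoints where the density is positive. For unbounded support they obtain consistency, with the condition
\begin{equation}\label{CR}
\sup_{0<u<1}u(1-u)\frac{|q'(u)|}{q(u)}<\infty
\end{equation}
of Cs\"org\H o and R\'ev\'esz (1978) as the main assumption on the distribution. Results of this kind concern one statistic at a time. We ask how far into the tails the sample itself may be replaced by a Gaussian observation, for all procedures at once.

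The appropriate notion is asymptotic equivalence of experiments, see Le Cam (1986). Nussbaum (1996) proved that the sample is asymptotically equivalent to the white noise model
\begin{equation}\label{WN}
dY(x)=2\sqrt{nf(x)}\,dx+dW(x)
\end{equation}
if $f$ ranges over a H\"older ball on $[0,1]$ of smoothness $s>1/2$ and is bounded away from zero. Brown and Zhang (1998) showed that $s=1/2$ is not enough, and Brown et al.\ (2004) constructed explicit equivalence maps. Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance and allowed the lower bound on $f$ to decrease with $n$. They also showed that equivalence fails on H\"older balls containing densities that are too small (Ray and Schmidt-Hieber, 2019). Mariucci (2016) admits unbounded intervals if the ratio of $f$ to a known reference density is bounded above and below. In all these equivalence theorems the support is known, and on an unbounded support the tails are known up to a constant factor.

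Unknown endpoints and tails have been treated in parametric or local settings. Le Cam (1985) gave Gaussian approximations for families of finite metric dimension. Endpoint estimation becomes nonregular when the extreme value index falls below $-1/2$, see Woodroofe (1972) and Smith (1985), and Janssen and Reiss (1988) studied the sufficiency of the extremes in the corresponding location models. Drees (2001) used local Gaussian limit experiments for risk bounds in extreme value theory. For regression with discontinuous error densities, Meister and Rei\ss{} (2013) proved equivalence to Poisson processes.

We obtain a global nonparametric theory by placing the smoothness assumption on $q$. Condition (\ref{CR}) alone implies that everything between the $k$th smallest and the $k$th largest observation can be replaced by (\ref{WN}), however slowly $k$ tends to infinity. We then determine when the extremes can be replaced as well. In particular Nussbaum's theorem holds on the real line, over classes that contain normal, lognormal and Cauchy distributions together.

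Under (\ref{CR}) the density is regular on the stretch between the observations of ranks $r$ and $2r$, and on each such stretch the construction of Brown et al.\ (2004) applies. Two new steps are required. The stretches have to be located from white noise, where there are no ranks, until only a bounded expected number of observations is left. The distribution of the remaining extremes then has to be predicted from the rest of the data.

Section 2 defines the experiments and states the results. Section 3 discusses bounded and unbounded supports, and Section 4 concludes. All proofs are in the appendix.

\section{Definition of the Experiments and Main Results}

Let $\Lambda(t)=e^t/2$ for $t\le0$ and $\Lambda(t)=1-e^{-t}/2$ for $t\ge0$. With $x\wedge y=\min(x,y)$ define
$$V(t)=Q(\Lambda(t)),\qquad g(t)=\log V'(t)=\log\{(u\wedge(1-u))\,q(u)\},\quad u=\Lambda(t).$$
Throughout, $0<s\le1$ and $M\ge2$ are fixed.

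\begin{assumption}\label{A1}\rm
$Q$ is continuously differentiable on $(0,1)$ with $q>0$. Further $|Q(1/2)|\le M$, $|g(0)|\le M$, and
$$|g(t)-g(t')|\le M|t-t'|^s\qquad\text{whenever }|t-t'|\le1 .$$
\end{assumption}

The class of these distributions is denoted by $\cF(s,M)$. For the second assumption let $A:[0,\infty)\to(0,\infty)$ be nonincreasing, and let $G\subset(-M,M)$ be compact and nonempty.

\begin{assumption}\label{A2}\rm
There are $\gamma_-,\gamma_+\in G$ such that, for both signs,
$$|g(\pm(t+h))-g(\pm t)-\gamma_\pm h|\le A(t)\qquad\text{for }t\ge0,\ 0\le h\le1 .$$
\end{assumption}

We write $\cF(s,M,A,G)$ for the class satisfying both assumptions.

\begin{remark}\rm
If the supremum in (\ref{CR}) equals $M_0$, then $|g'|\le2M_0+1$. Thus Assumption \ref{A1} with $s=1$ is the Cs\"org\H o--R\'ev\'esz condition together with bounds on location and scale. It allows bounded and unbounded supports, and densities that vanish, jump or have a pole at an endpoint. If $A(t)\to0$, Assumption \ref{A2} says that $q(u)$ and $q(1-u)$ are regularly varying as $u\to0$, uniformly over the class, with indices $-1-\gamma_-$ and $-1-\gamma_+$. Then $\gamma_\pm$ are the extreme value indices of the two tails. They need not be known.
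\end{remark}

Let $W$ be a two-sided Brownian motion. Let $\Gamma_1<\Gamma_2<\dots$ and $\Gamma_1'<\Gamma_2'<\dots$ be the points of two unit rate Poisson processes on $(0,\infty)$, independent of each other and of $W$. We compare the following experiments.

\begin{itemize}
\item In $\cE_n$ one observes $X_1,\dots,X_n$.
\item In $\cH_{n,0}$ one observes (\ref{WN}) on $J=\R$.
\item In $\cH_{n,k}$, $k\ge1$, one observes the extremes $Q(\Gamma_j/n)$ and $Q(1-\Gamma'_j/n)$, $j\le k$, and the increments of (\ref{WN}) on
$$J=[Q(\Gamma_k/n),\,Q(1-\Gamma_k'/n)].$$
If $\Gamma_k+\Gamma_k'\ge n$, a dummy symbol is observed instead.
\end{itemize}

The extremes in $\cH_{n,k}$ are distributed as those of a sample of Poisson size. For experiments $\cE=(P_F)$ and $\cE'=(P'_F)$ the deficiency is
$$\delta(\cE,\cE')=\inf_T\sup_F\|TP_F-P'_F\|,$$
where $T$ ranges over Markov kernels and $\|\cdot\|$ is the largest difference of probabilities of an event. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

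\begin{theorem}\label{T1}
Let $\kappa=\max(2s-1,0)/(4s+2)$. There are positive constants $c,C,n_0$, depending only on $s$ and $M$, such that over $\cF(s,M)$
$$c\,k^{-\kappa}\le\Delta(\cE_n,\cH_{n,k})\le C\,k^{-\kappa}\qquad\text{for all }n\ge n_0,\ 1\le k\le n/8 .$$
Hence, for $1\le k_n\le n/8$, the experiments $\cE_n$ and $\cH_{n,k_n}$ are asymptotically equivalent if and only if $s>1/2$ and $k_n\to\infty$.
\end{theorem}

Under (\ref{CR}) the order is $k^{-1/6}$, for every sample size. For $k$ proportional to $n$ we recover the order found by Ray and Schmidt-Hieber (2018) on a known interval. The next theorem settles the case of a fixed $k$.

\begin{theorem}\label{T2}
Let $s>1/2$, fix $k\ge0$, and consider the experiments over $\cF(s,M,A,G)$.
\begin{enumerate}
\item[(a)] If $k=0$, then $\Delta(\cE_n,\cH_{n,0})\to0$ if and only if
$$A(t)\to0\quad\text{and}\quad G\subset[-1/2,\infty).$$
\item[(b)] If $k\ge1$, then $\Delta(\cE_n,\cH_{n,k})\to0$ if and only if
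$$A(t)\to0\quad\text{and}\quad G\subset\{-1\}\cup[-1/2,\infty).$$
\item[(c)] There is $c>0$ with $\Delta(\cE_n,\cH_{n,k})\ge c\,A(\log n)$ for all large $n$.
\end{enumerate}
\end{theorem}

No rate is required of $A$ in (a) and (b), and the value $-1/2$ belongs to the Gaussian case. For $A(t)\to0$ the following table summarizes how many extremes have to be kept. Here $y$ is the distance to a finite endpoint.
$$
\begin{array}{|l|c|c|}
\hline
\text{type of tail}&\text{index }\gamma&\text{extremes needed}\\
\hline
\text{infinite endpoint}&\gamma\ge0&\text{none}\\
f\asymp y^{\alpha-1},\ \alpha\ge2&-1/\alpha&\text{none}\\
\text{jump of }f&-1&\text{one}\\
f\asymp y^{\alpha-1},\ \alpha<2,\ \alpha\ne1&-1/\alpha&k_n\to\infty\\
\hline
\end{array}
$$

\section{Discussion of the Boundary Cases}

For every loss with values in $[0,1]$, each risk function available in one experiment can be matched in the other up to $\Delta$. The loss may depend on $n$. An example is
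$$1\wedge\psi_n^{-1}\sup_{u\in I_n}|\hat q(u)/q(u)-1|$$
with arbitrary rates $\psi_n$ and arbitrary sets $I_n\subset(0,1)$, which may approach the boundary at any speed. Tests, confidence bands, extreme quantiles and tail indices are covered in the same way.

\subsection{Bounded Support}

Jacobsen and Neumeyer (2026) assume at the boundary that $q$ is smooth with a positive finite limit. This gives $\gamma_\pm=-1$ and $A(t)=O(e^{-t})$. By Theorem \ref{T2} the sample is then equivalent to its minimum, its maximum and white noise between them, but not to white noise alone. An example from their simulations is the generalized lambda distribution with $q(u)=u^6+(1-u)^6$.

Their other main example, the Beta$(1/2,1/2)$ distribution, has $\gamma_\pm=-2$. For classes with this index no fixed number of extremes is enough, while any $k_n\to\infty$ is. More generally the Beta$(\alpha,\beta)$ distribution has $\gamma_-=-1/\alpha$ and $\gamma_+=-1/\beta$, and it lies in the white noise regime exactly when $\alpha,\beta\ge2$.

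The threshold has a simple heuristic explanation. In units of the spacing between the largest observations, those of ranks $r$ to $2r$ from the top determine the position of the tail with variance of order $r^{-1-2\gamma}$. The total information over $r=2,4,8,\dots$ is infinite exactly when $\gamma\ge-1/2$. In that case the extremes add nothing to what the other observations show. Lemma \ref{L4} makes this precise.

\subsection{Unbounded Support}

If $A(t)\to0$, an infinite endpoint forces the corresponding index to be nonnegative. For distributions supported on all of $\R$, uniform regular variation is therefore enough for equivalence with (\ref{WN}). The normal distribution satisfies Assumption \ref{A2} with $\gamma_\pm=0$ and $A(t)=O(1/t)$, the lognormal with $\gamma_\pm=0$ and $A(t)=O(t^{-1/2})$, and Student's $t_\nu$ with $\gamma_\pm=1/\nu$. Any finite list of these lies in a single class $\cF(1,M,A,[0,M-1])$.

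This does not conflict with Ray and Schmidt-Hieber (2019). A H\"older ball for $f$ allows perturbations of relative size one on intervals that hold a bounded expected number of observations. Under Assumption \ref{A1} this is possible only among the extremes, and regular variation excludes it there. Part (c) shows that the convergence can be slow. For $A(t)=M/(1+t)$ the distance is at least of order $1/\log n$, whereas keeping $k$ extremes gives a power of $k$.

\section{Concluding Remarks}

Smoothness of the quantile density is the assumption under which the Gaussian approximation of a sample extends to unknown supports and tails. The non-Gaussian part of the experiment is confined to the extreme order statistics, and the extreme value indices determine how many of them matter. We have not determined the order of the distance in Theorem \ref{T2}, for which (c) is only a lower bound. Zeros and poles of the density at unknown interior points, and the order of the distance for $s>1$, are also not covered.

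\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. They depend on $s$, $M$ and the other quantities that are held fixed. For an integrable $\lambda\ge0$ on an interval, $\cP(\lambda)$ is the observation of a Poisson process with intensity $\lambda$, and $\cG(\lambda)$ that of the increments of $dY=2\sqrt\lambda\,dx+dW$. In both cases observations on disjoint sets are independent. We put $\cP_n=\cP(nf)$.

For two laws with densities $p_0,p_1$ let $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. The total variation distance is at most $H$, and $H^2$ is subadditive over products. For $0<\operatorname{Re}z<1$ the Hellinger transform $\chi(z)=\int p_1^zp_0^{1-z}$ is given in the two models by
\begin{equation}\label{chi}
\begin{aligned}
\log\chi_{\cP}(z)&=\int\{\lambda_1^z\lambda_0^{1-z}-z\lambda_1-(1-z)\lambda_0\},\\
\log\chi_{\cG}(z)&=-2z(1-z)\int(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2 .
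\end{aligned}
\end{equation}
In particular, in both models,
\begin{equation}\label{hell}
H^2\le\int(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2\le\int|\lambda_1-\lambda_0| .
\end{equation}
Let $R(v)=\int p_1\wedge(vp_0)$. Then $R(v)/(1+v)$ is the Bayes risk of testing with prior odds $v$, and by Fubini's theorem
\begin{equation}\label{mellin}
\chi(z)=z(1-z)\int_0^\infty R(v)v^{z-2}\,dv .
\end{equation}
Since $R(v)\le1\wedge v$, the Hellinger transforms of two sequences of binary experiments with $\Delta\to0$ differ by $o(1)$.

For $F\in\cF(s,M)$ put $\tau=V^{-1}$ and $\ell=V'\circ\tau$, so that $\tau'=1/\ell$ and $f=e^{-|\tau|}/(2\ell)$. Assumption \ref{A1} has two consequences. On an interval over which $\tau$ increases by at most $K$, the functions $\ell$, $f$, $F$ and $1-F$ vary by bounded factors, and
\begin{equation}\label{reg}
|\log f(x)-\log f(y)|\le C_K|\tau(x)-\tau(y)|^s .
\end{equation}
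Moreover, with $c_0=e^{-M}$,
\begin{equation}\label{step}
|y-x|\le c_0\ell(x)\quad\text{implies}\quad|\tau(y)-\tau(x)|\le1 .
\end{equation}

The first lemma uses the construction of Brown et al.\ (2004). We include the proof because the total mass is unknown here and a rate is needed. It relies on two published bounds.
\begin{itemize}
\item If $P$ is Poisson with mean $\mu$ and $U$ is independent and uniform on $(-\frac12,\frac12)$, then the squared Hellinger distance between $2\operatorname{sgn}(P+U)|P+U|^{1/2}$ and $\mathcal N(2\sqrt\mu,1)$ is at most $C/\mu$ (Brown et al., 2004, Theorem 4).
\item The nondecreasing map $b_m$ that takes $\mathcal N(0,1)$ to Bin$(m,\frac12)$ satisfies $|2b_m(x)-m-\sqrt m\,x|\le2+x^2/4$ (Tusn\'ady's lemma, see Bretagnolle and Massart, 1989).
\end{itemize}

\begin{lemma}\label{L1}
Let $s>1/2$, $K\ge1$ and $N>0$. There are kernels from $\cP(\lambda)$ to $\cG(\lambda)$ and back with total variation errors at most $C_KN^{-\kappa}$, for all $\lambda:[0,1]\to[N/K,KN]$ with $|\log\lambda(x)-\log\lambda(y)|\le K|x-y|^s$.
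\end{lemma}

\begin{proof}
We may assume $N\ge1$. For a dyadic interval $I$ of length $2^{-j}$ with halves $I^-,I^+$ put
$$\mu_I=\int_I\lambda,\qquad\theta_I=\tfrac12\log(\mu_{I^-}/\mu_{I^+}),\qquad\omega_j=K2^{-js}.$$
Then $|\theta_I|\le\omega_j$. Choose $j_0$ with $2^{j_0}\asymp N^{1/(2s+1)}$ such that $\omega_j\le1$ and $\mu_I\omega_j^2\le1/4$ for $j\ge j_0$. At level $j_0$ we have $\mu_I\asymp\omega_{j_0}^{-2}$.

By the Haar expansion, $\cG(\lambda)$ amounts to observing independent normal variables with variance one and means
\begin{align*}
\alpha_I&=2|I|^{-1/2}\int_I\sqrt\lambda=2\sqrt{\mu_I}\,(1+O(\omega_{j_0}^2)),&&j=j_0,\\
\beta_I&=2|I|^{-1/2}\Big(\int_{I^-}\sqrt\lambda-\int_{I^+}\sqrt\lambda\Big)=\sqrt{\mu_I}\,(\theta_I+O(\omega_j^2)),&&j\ge j_0 .
\end{align*}
The expansions follow by writing $\lambda$ as its mean on $I$ times $1+O(\omega_j)$.

Apply the randomized root transform to the Poisson counts of level $j_0$. For each $I$, the squared Hellinger distance to $\mathcal N(\alpha_I,1)$ is at most $C(\mu_I^{-1}+\mu_I\omega_{j_0}^4)\le C\omega_{j_0}^2$.

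Next let $I$ have level $j\ge j_0$ and contain $m$ points. Draw $Z_I$ from $\mathcal N(0,1)$ conditioned on $b_m(Z_I)$ being the count of $I^-$. Given $m$, the density of $Z_I$ with respect to $\mathcal N(0,1)$ is
$$L(x)=\exp\{\theta(2b_m(x)-m)\}/\cosh^m\theta,\qquad\theta=\theta_I .$$
The corresponding density of $\mathcal N(\theta\sqrt m,1)$ is $L'(x)=\exp(\theta\sqrt m\,x-m\theta^2/2)$. If $m\omega_j^2\le1$, then $L$ and $L'$ have second moments at most $e$ under $\mathcal N(0,1)$, and Tusn\'ady's lemma gives
$$|\log L-\log L'|\le|\theta|(2+x^2/4)+m\theta^4\le\omega_j(3+x^2/4).$$
From $(\sqrt L-\sqrt{L'})^2\le(L+L')(\log L-\log L')^2$ and the Cauchy--Schwarz inequality we get $H^2\le C\omega_j^2$. By Chebyshev's inequality $P(m\omega_j^2>1)\le\omega_j^2$. Since $E(\sqrt m-\sqrt{\mu_I})^2\le1$, also $E(\theta\sqrt m-\beta_I)^2\le C\omega_j^2$. So the expected squared Hellinger distance between the conditional law of $Z_I$ and $\mathcal N(\beta_I,1)$ is at most $C\omega_j^2$.

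Given the earlier levels, the $Z_I$ of level $j$ are independent. Adding the expected conditional total variation distances over the levels gives the bound
$$C\sum_{j\ge j_0}(2^j\omega_j^2)^{1/2}\le C2^{-j_0(s-1/2)}\le CN^{-\kappa}.$$
All counts, and hence the Poisson process, are a measurable function of the transformed variables. Applying this function to the Gaussian variables gives the reverse kernel with the same bound.
\end{proof}

Now let $\lambda=af$ with $F\in\cF(s,M)$, and let $16\le k\le a/2$. Points $x_0<\dots<x_L$ with labels $N_1,\dots,N_L$ are called a \emph{$K$-regular partition of level $k$} if
$$\frac1K\le\tau(x_j)-\tau(x_{j-1})\le K,\qquad\frac{N_j}K\le\int_{x_{j-1}}^{x_j}\lambda\le KN_j,$$
and $\tau(x_0)$ and $\tau(x_L)$ are within $K$ of $-\log(a/k)$ and $\log(a/k)$, respectively.

By (\ref{reg}), Lemma \ref{L1} applies to each cell after affine rescaling. We have $N_j\asymp ae^{-|\tau(x_j)|}$, and each unit range of $\tau$ meets a bounded number of cells. So for $s>1/2$ a regular partition provides kernels in both directions on $B=[x_0,x_L]$ with error
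\begin{equation}\label{bulk}
C\sum_jN_j^{-\kappa}\le Ck^{-\kappa}.
\end{equation}

\begin{lemma}\label{L2}
There is $K$, depending only on $M$, such that from $\cP(\lambda)$, and also from $\cG(\lambda)$, one can compute a partition that is $K$-regular of level $k$ with probability at least $1-Ce^{-ck}$. The procedure uses only $k$ and $M$.
\end{lemma}

\begin{proof}
In the Poisson model take the points of ranks $r=2^j\lceil k/16\rceil$ from below and from above, as long as $r$ is at most a quarter of the number of points. Label each cell by the smaller of its two ranks. Except with probability $Ce^{-ck}$, the number of points lies in $[0.9a,1.1a]$, and the $\lambda$-mass beyond each selected point of rank $r$ lies in $[0.9r,1.1r]$. The partition is then regular.

In the white noise model put
$$S(x,h)=\frac{Y(x+h)-Y(x)}{2\sqrt h},\qquad\bar S(x,h)=ES(x,h)=\frac1{\sqrt h}\int_x^{x+h}\sqrt\lambda .$$
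By the Cauchy--Schwarz inequality $\bar S(x,h)^2\le\int_x^{x+h}\lambda$.

\emph{A starting point.} Let $h_*=c_0e^{-M}/2$, and let $x_*$ maximize $S(x-h_*,h_*)\wedge S(x,h_*)$ over a fixed finite $h_*$-net of $[-M,M]$. At the net point nearest to the median both means are at least $c\sqrt a$, by (\ref{step}). Except with probability $Ce^{-ca}$, both means at $x_*$ are therefore at least $c\sqrt a/2$. Then $F(x_*)$ and $1-F(x_*)$ are bounded below, so that $|\tau(x_*)|\le K_0$ for a constant $K_0$. We construct the partition to the right of $x_*$. The left side is symmetric.

\emph{The local scale.} For $\tau(x)\ge-K_0$ let $\rho(x)^2=a(1-F(x))$. Then $\rho^2\asymp ae^{-\tau}\asymp\lambda\ell$ and $\bar S(x,h)\le\rho(x)$. There are constants $c_1\in(0,1]$ and $K_1\ge1$ with
\begin{equation}\label{scale}
\begin{aligned}
\bar S(x,h)&\ge c_1\rho(x)&&\text{if }h/\ell(x)\in[c_0/2,c_0],\\
\bar S(x,h)&\le c_1\rho(x)/4&&\text{if }h/\ell(x)\notin[1/K_1,K_1].
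\end{aligned}
\end{equation}
The first line, and the second for small $h$, follow from (\ref{reg}) and (\ref{step}). For large $h$ take $y$ with $\rho(y)=\varepsilon\rho(x)$, where $\varepsilon=c_1/8$. Then $y-x\le C\ell(x)$, and splitting the integral at $y$ gives
$$\bar S(x,h)\le\rho(x)\{(C\ell(x)/h)^{1/2}+\varepsilon\}.$$

\emph{The recursion.} Choose $K_2\ge e^MK_1$ such that $\ell(x)\in[1/K_2,K_2]$ for $|\tau(x)|\le K_0$, and put $K_3=2K_2/c_0$. Start with $z_0=x_*$ and $h_{-1}=1$. Given $z_j$ and $h_{j-1}$, let $h_j$ maximize $S(z_j,h)$ over the powers of two in $[h_{j-1}/K_3,K_3h_{j-1}]$. Set
$$n_j=S(z_j,h_j)^2,\qquad z_{j+1}=z_j+c_0h_j/K_1,$$
and label $[z_j,z_{j+1}]$ by $n_j$. Stop at the first $z_j$ with $j\ge1$ and $n_j\le k$. If there is none, return an arbitrary partition.

Let $c_2=e^{-1}(\frac12\wedge e^{-K_0})$. Consider the event that $|S(x,h)-\bar S(x,h)|\le c_1\rho(x)/4$ for all $(x,h)$ with
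$$\tau(x)\ge-K_0,\qquad\rho(x)^2\ge c_2k,\qquad h/\ell(x)\in[1/(K_2K_3),K_2K_3].$$
For $\tau(x)\in[i,i+1]$, $i$ an integer, this holds if $W$ oscillates by less than $c(ae^{-i}V'(i))^{1/2}$ on a fixed interval of length $CV'(i)$. By the reflection principle that fails with probability at most $C\exp(-cae^{-i})$. Summing over $i$ with $ae^{-i}\ge ck$ shows that the event has probability at least $1-Ce^{-ck}$.

On this event suppose that $h_{j-1}/\ell(z_j)\in[1/K_2,K_2]$ and $\rho(z_j)^2\ge c_2k$. The search range then contains a power of two in $[c_0\ell(z_j)/2,c_0\ell(z_j)]$. By (\ref{scale}),
$$h_j/\ell(z_j)\in[1/K_1,K_1],\qquad c_1^2\rho(z_j)^2/2\le n_j\le2\rho(z_j)^2 .$$
By (\ref{step}), $c\le\tau(z_{j+1})-\tau(z_j)\le1$. Hence $h_j/\ell(z_{j+1})\in[1/K_2,K_2]$ and $\rho(z_{j+1})^2\ge\rho(z_j)^2/e$. We have $\rho(z_0)^2\ge e^{-K_0}k$, and $\rho(z_j)^2\ge k/2$ whenever $n_j>k$. So the two suppositions hold by induction until the recursion stops. It does stop, at a point with $c_2k\le\rho^2\le2k/c_1^2$, and the partition is regular.
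\end{proof}

Next we pass to a Poisson sample size. The device of adding points from an estimated density goes back to Le Cam, see Low and Zhou (2007).

\begin{lemma}\label{L3}
Over $\cF(s,M)$ we have $\Delta(\cE_n,\cP_n)\le Cn^{-(2s\wedge1)/4}(\log n)^{3/2}=o(n^{-\kappa})$.
\end{lemma}

\begin{proof}
Let $r=\sqrt n\log n$. By Poisson tail bounds, $\delta(\cP_{n+r},\cE_n)$ and $\delta(\cE_n,\cP_{n-r})$ are $O(1/n)$. Thinning lowers the intensity without error. So it suffices to bound $\delta(\cP_{n-r},\cP_{n+r})$.

Split $\cP_{n-r}$ into two independent processes of intensity $af$, $a=(n-r)/2$. Let $y_1<\dots<y_L$ be the points of the first, and $m=\lceil\sqrt n\rceil$. Put
$$\hat f=\frac m{a(y_{(i+1)m}-y_{im})}\quad\text{on }[y_{im},y_{(i+1)m}),\qquad1\le i\le L/m-2,$$
and $\hat f=0$ elsewhere. Except with probability $O(1/n)$, every cell has $F$-mass $(m/a)\{1+O(n^{-1/4}\sqrt{\log n})\}$ and the two uncovered tails have mass $\asymp m/n$. On the $i$th cell from the nearer end, $\tau$ then increases by at most $C/i$. By (\ref{reg}),
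$$\int_{f>0}\frac{(\hat f-f)^2}f\le C\Big(\frac{\log n}{\sqrt n}+\frac mn\sum_{i\le Cn/m}i^{-2s}\Big)\le Cn^{-(2s\wedge1)/2}\log n .$$
Add to the second process a Poisson process of intensity $2r\hat f$. By (\ref{hell}), given the first process, the squared Hellinger distance of the result from $\cP((a+2r)f)$ is at most $(4r^2/a)\int(\hat f-f)^2/f$. Superposing the first process gives the claim.
\end{proof}

The last lemma predicts the tails from the rest of the data.

\begin{lemma}\label{L4}
Let $A(t)\to0$, $G\subset\{-1\}\cup[-1/2,\infty)$ and $D\ge1$. Let $\lambda=af$ with $F\in\cF(s,M,A,G)$. Let $B\subset J$ be intervals such that the $\lambda$-mass on each side of $B$ lies in $[1/D,D]$. If $-1\in G$, assume also that the mass on each side of $J$ is at least $1/D$. Then from $B$, $J$ and the restriction of $\cP(\lambda)$ to $B$ one can compute an integrable $\hat\lambda\ge0$ on $J\setminus B$ with
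$$\int_{J\setminus B}|\hat\lambda-\lambda|\to0\quad\text{in probability as }a\to\infty,$$
uniformly in $F$, $B$ and $J$.
\end{lemma}

\begin{proof}
We treat the upper tail and write $\gamma=\gamma_+$. Let $t_a=\log(a/2)$, $b=V(t_a)$, $\sigma=V'(t_a)$, and $h_\gamma(x)=(x^{-\gamma}-1)/\gamma$ with $h_0=-\log$. By Assumption \ref{A2},
\begin{equation}\label{rv}
\log\{V'(t_a+y)/\sigma\}-\gamma y\to0
\end{equation}
uniformly over the class and locally uniformly in $y$.

Let $d\in[1/D,D]$ be the mass above $B$, and let $\xi_1>\xi_2>\dots$ be the points in $B$. We can write $\xi_j=V(t_a-\log(d+\Gamma_j))$ as long as $d+\Gamma_j\le a/2$. By (\ref{rv}), for each fixed $j$,
\begin{equation}\label{lim}
(\xi_j-b)/\sigma-h_\gamma(d+\Gamma_j)\to0
\end{equation}
in probability, uniformly. For integers $r,m$ define
$$\hat\gamma=\log_2\frac{\xi_r-\xi_{2r}}{\xi_{2r}-\xi_{4r}},\qquad
\hat\sigma=\frac{\xi_r-\xi_{2r}}{h_{\hat\gamma}(r)-h_{\hat\gamma}(2r)},\qquad
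\hat b=\frac1m\sum_{i=1}^m\{\xi_{2^i}-\hat\sigma h_{\hat\gamma}(2^i)\}.$$
The first is the estimator of Pickands (1975).

Consider these estimators in the limit model $\xi_j=h_\gamma(d+\Gamma_j)$, where $b=0$ and $\sigma=1$. All bounds will be uniform in $\gamma\in G$ and $d\in[1/D,D]$. We have $d+\Gamma_r=r(1+O_P(r^{-1/2}))$ and $h_\gamma(rx)=h_\gamma(r)+r^{-\gamma}h_\gamma(x)$. Hence, as $r\to\infty$,
$$\hat\gamma-\gamma=O_P(r^{-1/2}),\qquad\hat\sigma=r^{\hat\gamma-\gamma}(1+O_P(r^{-1/2}))\to1 .$$
For fixed $m$ it follows that $\hat b$ tends to $m^{-1}\sum_{i\le m}\{h_\gamma(d+\Gamma_{2^i})-h_\gamma(2^i)\}$.

Suppose $\gamma\ge-1/2$. By Taylor's formula and the law of the iterated logarithm, almost surely
$$h_\gamma(d+\Gamma_j)-h_\gamma(j)=-j^{-\gamma-1}(\Gamma_j-j)+O(j^{-1/2}\log j).$$
The remainders are summable along $j=2^i$. The average of the linear terms is centred and has variance
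$$\frac1{m^2}\sum_{i,i'\le m}2^{-(\gamma+1)(i+i')}2^{i\wedge i'}\le\frac1{m^2}\sum_{i,i'\le m}2^{-|i-i'|/2}\le\frac Cm .$$
So all errors are small with high probability if first $m$ and then $r$ is chosen large.

For fixed $r,m$ the estimators are affine equivariant and continuous functions of finitely many distinct points. By (\ref{lim}) and a diagonal argument we can let $r,m\to\infty$ slowly with $a$, so that uniformly in probability
$$\hat\gamma-\gamma\to0,\qquad\hat\sigma/\sigma\to1,\qquad\text{and, if }\gamma\ge-1/2,\quad(\hat b-b)/\sigma\to0 .$$

Let $\lambda_\gamma(x)=(1+\gamma x)^{-1/\gamma-1}$ on $\{1+\gamma x>0\}$ and zero elsewhere, with $\lambda_0(x)=e^{-x}$. Above $B$ put
$$\hat\lambda(x)=\begin{cases}\hat\sigma^{-1}\lambda_{\hat\gamma}((x-\hat b)/\hat\sigma),&\hat\gamma\ge-3/4,\\ \hat\sigma^{-1},&\hat\gamma<-3/4,\end{cases}$$
and use $\hat\lambda=0$ if this is undefined or not integrable on $J\setminus B$.

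It suffices to verify the claim along sequences on which $\gamma$ and $d$ converge and the three errors tend to zero. Standardize by $x\mapsto(x-b)/\sigma$. By (\ref{rv}), the right end of $B$ converges to $h_\gamma(d)$, and $\lambda$ converges to $\lambda_\gamma$ locally uniformly on $\{1+\gamma x>0\}$. If $\gamma\ge-1/2$, the same holds for $\hat\lambda$. The masses of $\lambda$ and $\hat\lambda$ above $B$ both tend to $d$, which is the corresponding mass of $\lambda_\gamma$, so Scheff\'e's lemma gives convergence in $L^1$. If $\gamma=-1$, the part of $J$ above $B$ stays in a compact subset of $(-\infty,1)$, on which $\lambda$ and $\hat\lambda$ both tend uniformly to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{L3} we may replace $\cE_n$ by $\cP_n$.

\emph{Upper bound.} We may assume $s>1/2$ and $k\ge16$. The $k$ smallest and $k$ largest points of $\cP_n$ have the law of the extremes in $\cH_{n,k}$, the dummy symbol corresponding to fewer than $2k$ points. Given the extremes, the other points form a Poisson process of intensity $nf$ on $J$. Except with probability $Ce^{-ck}$ we have $\Gamma_k,\Gamma_k'\in[k/2,2k]$. We condition on such extremes and compare $\cP(nf1_J)$ with $\cG(nf1_J)$.

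Let $F_J$ be $F$ conditioned on $J$, and let $\tau_J$ be its function $\tau$. Each side of $J$ has probability at most $1/4$, so the median of $F_J$ lies between $Q(3/8)$ and $Q(5/8)$. On $J$ we have $\tau_J'\ge\tau'$, because the masses to the left and right of a point decrease under restriction. By (\ref{reg}) it follows that $F_J\in\cF(s,M')$, where $M'$ depends only on $M$.

We now use the two-step argument of Nussbaum (1996). Put $\lambda=nf1_J/2$, which is $nF(J)/2\ge2k$ times the density of $F_J$. By thinning, $\cP(2\lambda)$ is equivalent to $\cP(\lambda)\otimes\cP(\lambda)$. With an independent Brownian motion $W'$, the processes $(Y\pm W')/\sqrt2$ show the same for $\cG$. By the triangle inequality it suffices to bound
\begin{equation}\label{two}
\Delta(\cX\otimes\cP(\lambda),\,\cX\otimes\cG(\lambda))\qquad\text{for }\cX=\cP(\lambda)\text{ and }\cX=\cG(\lambda).
\end{equation}
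Compute from $\cX$ the partition of level $k$ for $F_J$ given by Lemma \ref{L2}, adding pure noise outside $J$ in the Gaussian case. It is independent of the second factor. If it is regular, (\ref{bulk}) converts the second factor on $B$ in either direction with error $Ck^{-\kappa}$.

Each of the two pieces of $J\setminus B$ has $\lambda$-mass $\asymp k$, and the $nf$-mass on either side of it is at least $k/2$. So $\tau$ increases by a bounded amount on it, and Lemma \ref{L1} applies with $N=k$. Hence (\ref{two}) is at most $Ck^{-\kappa}$. The kernels depend measurably on $J$ and on the partition, and they do not depend on $F$.

\emph{Lower bound.} As in Ray and Schmidt-Hieber (2018), we use many independent perturbations and a threshold on the number of wrong decisions. Let $N=\max(k,k_0)$ for a large constant $k_0$, and $m=\lceil N^{1/(2s+1)}\rceil$. Divide $I=[2N/n,3N/n]$ into $m$ equal cells. Fix $\psi\in C_c^\infty(0,1)$ with
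$$\int\psi=0,\qquad\int\psi^2=1,\qquad m_3=\int\psi^3\ne0,$$
and let $\psi_i$ be $\psi$ transferred affinely to the $i$th cell. On $[0,1]$ put
$$f_\omega=1+\theta\sum_{i=1}^m\omega_i\psi_i,\qquad\omega\in\{0,1\}^m,\qquad\theta=\eta\sqrt{m/N}.$$
The function $g$ of $f_\omega$ equals $-|t|-\log2$ plus a term with H\"older constant at most $C\theta m^s\le C\eta$. We fix $\eta>0$ so small that all $f_\omega$ belong to $\cF(s,M)$.

Except with probability $Ce^{-cN}$ we have $J\supset I$, and on this event the extremes do not depend on $\omega$. On the subfamily, $\cH_{n,k}$ is therefore within $Ce^{-cN}$ of $\cG(nf_\omega)$. Both $\cG(nf_\omega)$ and $\cP_n$ are equivalent to products of $m$ identical binary experiments, with intensities $N/m$ and $(N/m)(1+\theta\psi)$ on $[0,1]$.

For these binary experiments and $z=\frac12+i\xi$, Taylor expansion in (\ref{chi}) gives
\begin{align*}
\log\chi_{\cP}&=\eta^2z(z-1)\Big(\frac12+\frac{z-2}6\,m_3\theta\Big)+O(\theta^2(1+\xi^4)),\\
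\log\chi_{\cG}&=\eta^2z(z-1)\Big(\frac12-\frac14\,m_3\theta\Big)+O(\theta^2(1+\xi^2)).
\end{align*}
Both exponents have nonpositive real part, so
$$\frac{\chi_{\cP}-\chi_{\cG}}{1/4+\xi^2}=-\frac i6\,\eta^2m_3\theta\,\xi\,e^{-\eta^2(1/4+\xi^2)/2}+O(\theta^2(1+\xi^6)).$$
By (\ref{mellin}) the left side is the Fourier transform of $y\mapsto e^{-y/2}\{R_{\cP}(e^y)-R_{\cG}(e^y)\}$. The main term on the right is the transform of a nonzero constant times $\theta ye^{-y^2/(2\eta^2)}$. Integrate against an odd function in $C_c^\infty(-1,1)$ that is nonnegative and not identically zero on $(0,1)$, and use Parseval's identity. For $k_0$ large this yields $y\in[-1,1]$ with
$$|R_{\cP}(e^y)-R_{\cG}(e^y)|\ge c\theta .$$
The two Bayes risks $p<p'$ for prior odds $e^y$ thus differ by at least $c\theta$. They lie in $[c,\frac12]$, since $\chi(\frac12)$ is bounded below in both experiments.

Give the $\omega_i$ independent priors with these odds. Let the loss be one if more than $r=\lfloor(m-1)p\rfloor$ coordinates are misclassified, and zero otherwise. The coordinates are independent given the data, so the coordinatewise Bayes rule is optimal. The Bayes risks of the two product experiments are therefore $P(\mathrm{Bin}(m,x)>r)$ for $x=p$ and $x=p'$. This probability is increasing in $x$, with derivative
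$$mP(\mathrm{Bin}(m-1,x)=r)\ge c\sqrt m\qquad\text{for }p\le x\le p+m^{-1/2}.$$
So the risks differ by at least $c(1\wedge\sqrt m\,\theta)\ge cN^{-\kappa}$. For $k_0$ large this dominates $Ce^{-cN}$, and $N^{-\kappa}\ge ck^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Sufficiency in (a) and (b).} Replace $\cE_n$ by $\cP_n$, and fix $\varepsilon>0$ and $m\ge16$. If $k\ge1$, condition on the extremes. Except with probability $\varepsilon$, the variables $\Gamma_k,\Gamma_k'$ lie in a fixed compact subset of $(0,\infty)$. If $k=0$, take $J=\R$. As before it suffices to bound (\ref{two}).

Compute from $\cX$ a partition of level $m$ for $F_J$. If it is regular, the $(nf/2)$-masses on the two sides of $B$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$. So Lemma \ref{L4} applies with $a=n/2$.

To pass from $\cP(\lambda)$ to $\cG(\lambda)$, convert the points in $B$ by (\ref{bulk}), compute $\hat\lambda$ from them, and simulate $\cG(\hat\lambda)$ on $J\setminus B$. To pass back, convert the white noise on $B$ to points by (\ref{bulk}), compute $\hat\lambda$ from these, and simulate $\cP(\hat\lambda)$ on $J\setminus B$. In each target experiment the observations on $B$ and $J\setminus B$ are independent. By (\ref{hell}) and Lemma \ref{L4}, the simulation adds an error $o(1)$. Hence
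$$\limsup_{n\to\infty}\Delta(\cE_n,\cH_{n,k})\le\varepsilon+Cm^{-\kappa},$$
where $C$ does not depend on $m$ or $\varepsilon$. Let $m\to\infty$ and $\varepsilon\to0$.

\emph{Part (c).} Take $\gamma\in G$ and let $V_0(0)=0$, $V_0'(t)=e^{\gamma|t|}$. For a nonzero $\phi\in C_c^\infty(0,1)$, a small constant $w$ and $t_0=\log n-1$, put
$$V_1(t)=V_0(t+\epsilon\phi_w(t)),\qquad\phi_w(t)=w\,\phi((t-t_0)/w).$$
Then $g_1-g_0=\gamma\epsilon\phi_w+\log(1+\epsilon\phi_w')$. Since $|\gamma|<M$ and $A$ is nonincreasing, both distributions lie in the class if $\epsilon=c_wA(\log n)$ with $c_w$ small.

The densities agree outside $I=V_0([t_0,t_0+w])$, where $nF_0(I)\asymp w$. At the point $V_1(t)$ their ratio is $e^{\epsilon\phi_w(t)}/(1+\epsilon\phi_w'(t))$. With constants not depending on $w$, it follows that
$$n\int|f_1-f_0|\le C\epsilon w,\qquad n\int(\sqrt{f_1}-\sqrt{f_0})^2\ge c\epsilon^2w .$$
So the total variation distance between the two laws in $\cE_n$ is at most $C\epsilon w$. In $\cH_{n,k}$ the event $J\supset I$ has probability at least $c$, and on it the extremes have the same law under both distributions. The total variation distance there is thus at least $c\epsilon\sqrt w$. For $w$ small we get
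$$2\Delta(\cE_n,\cH_{n,k})\ge c\epsilon\sqrt w-C\epsilon w\ge c'A(\log n).$$
This proves (c), and with it the necessity of $A(t)\to0$.

\emph{Necessity of the conditions on $G$.} Let $\gamma=-1/\alpha\in G$ with $0<\alpha<2$. The above $V_0$ has the density
$$f_0(x)=\tfrac12(y/\alpha)^{\alpha-1},\qquad y=\alpha-|x|>0 .$$
Let $f_1$ be the density of $(1+\eta)X$ for $X\sim f_0$, with $\eta=n^{-1/\alpha}$. Both lie in the class. For $y>0$,
$$f_1/f_0=(1+\eta)^{-\alpha}(1+\alpha\eta/y)^{\alpha-1},$$
and $f_1$ gives mass $(\eta/(1+\eta))^\alpha\sim1/n$ to $\{|x|>\alpha\}$. Because $\alpha<2$,
\begin{equation}\label{bounded}
n\int(\sqrt{f_1}-\sqrt{f_0})^2\le Cn\Big(\eta^\alpha+\eta^2\int_\eta^\alpha y^{\alpha-3}\,dy\Big)\le C .
\end{equation}

Let $k=0$. The test that rejects if some $|X_i|>\alpha$ has size zero and power tending to $1-e^{-1}$. By (\ref{bounded}) the two white noise laws are contiguous, so there every sequence of tests with size tending to zero has power tending to zero. Hence $\Delta$ does not tend to zero.

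Let $k\ge1$ and $\alpha\ne1$. By Lemma \ref{L3} and (\ref{mellin}) it suffices to show that $\chi(\frac14)$ differs in $\cP_n$ and $\cH_{n,k}$ by a positive constant. Let $\pi$ be the measure $p_1^{1/4}p_0^{3/4}$ formed from the two laws of the extremes. It has mass at most one, and $J\subset(-\alpha,\alpha)$ holds $\pi$-almost everywhere. Up to exponentially small terms from the dummy symbol, (\ref{chi}) gives the two transforms as
$$\int\exp\Big(-\int_J\varphi_{\cP}\Big)d\pi\qquad\text{and}\qquad\int\exp\Big(-\int_J\varphi_{\cG}\Big)d\pi,$$
where, with $r=(f_1/f_0)^{1/4}$,
$$\varphi_{\cP}=nf_0\Big(\frac34+\frac{r^4}4-r\Big),\qquad\varphi_{\cG}=\frac38\,nf_0(1-r^2)^2 .$$
Both functions are nonnegative and have bounded integrals by (\ref{bounded}). Their difference factorizes as
$$\varphi_{\cP}-\varphi_{\cG}=\tfrac18\,nf_0(1-r)^3(3+r).$$
If $\alpha<1$, then $r<1$ everywhere. If $\alpha>1$, then $r\ge1-C\eta$, so the set $\{r<1\}$ contributes $O(n\eta^3)=o(1)$ to the integral of the difference. In both cases $\int_J(\varphi_{\cP}-\varphi_{\cG})$ has the sign of $1-\alpha$ for every $J$, up to a uniform error $o(1)$.

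Consider the set where the $k$ extremes at each end lie at distance between $\eta$ and $2\eta$ from the corresponding endpoint $\pm\alpha$. It has volume $\asymp\eta^{2k}$, and both densities of the extremes are $\asymp\eta^{-2k}$ on it. So its $\pi$-mass is at least $c$. On this set $J$ contains $\{2\eta<y<3\eta\}$, which has $nf_0$-mass at least $c$ and on which $|r-1|\ge c$. Hence $|\int_J(\varphi_{\cP}-\varphi_{\cG})|\ge c$ there, and the two transforms differ by at least $c-o(1)$.
\end{proof}

\section*{References}
\begin{description}
\item Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.} 17, 239--256.
\item Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32, 2074--2097.
\item Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.
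\item Cs\"org\H o, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. \emph{Ann. Statist.} 6, 882--894.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.
\item Falk, M. (1986). On the estimation of the quantile density function. \emph{Statist. Probab. Lett.} 4, 69--73.
\item Jacobsen, N. and Neumeyer, N. (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.
\item Janssen, A. and Reiss, R.-D. (1988). Comparison of location models of Weibull type samples and extreme value processes. \emph{Probab. Theory Related Fields} 78, 273--292.
\item Jones, M. C. (1992). Estimating densities, quantiles, quantile densities and density quantiles. \emph{Ann. Inst. Statist. Math.} 44, 721--727.
\item Le Cam, L. (1985). Sur l'approximation de familles de mesures par des familles gaussiennes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 21, 225--287.
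\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory.} Springer, New York.
\item Low, M. G. and Zhou, H. H. (2007). A complement to Le Cam's theorem. \emph{Ann. Statist.} 35, 1146--1165.
\item Mariucci, E. (2016). Asymptotic equivalence for density estimation and Gaussian white noise: an extension. \emph{Ann. I.S.U.P.} 60, 23--34.
\item Meister, A. and Rei\ss, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. \emph{Probab. Theory Related Fields} 155, 201--229.
\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
\item Parzen, E. (1979). Nonparametric statistical data modeling. \emph{J. Amer. Statist. Assoc.} 74, 105--121.
\item Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.
\item Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.} 1, 101--170.
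\item Ray, K. and Schmidt-Hieber, J. (2019). Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 2195--2208.
\item Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 67--90.
\item Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann. Math. Statist.} 43, 113--122.
\end{description}

\end{document}
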